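# Optimal Transport Based Distributionally Robust Optimization with Nonconvex Losses: Global Iterative Schemes and a Complexity Threshold at Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport based distributionally robust optimization with linear decision rules, bounded data and a compact convex feasible set. The loss is any bounded upper semicontinuous function, accessed through the line search that appears in the dual problem. For every fixed positive radius, a stochastic gradient scheme with random perturbations and restarts comes within $\varepsilon$ of the best worst-case risk among feasible decisions of norm at least $\varepsilon$. Its numbers of samples, line searches and projections are polynomial in $1/\varepsilon$ and independent of the dimension. This holds for Euclidean Wasserstein balls of order $2\le p<\infty$ and for smooth strongly convex transport costs, including state-dependent Mahalanobis and Bregman costs. For the zero-one loss we prove conditional lower bounds at every order. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a fully polynomial scheme at a fixed nontrivial radius exists exactly when $2\le p<\infty$. Under the randomized exponential time hypothesis, the degree $O(r^{-2})$ of our scheme at radius $r$ has the optimal order. Under the same hypothesis, for $1\le p<2$ both powers in our bound $\exp(\tilde O(r^{-2}\varepsilon^{-(2-p)/p}))$ are optimal.

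## 1. Introduction.

This paper concerns the global solution of distributionally robust optimization (DRO) problems with linear decision rules,

$$
\inf_{\beta\in B}R(\beta),\qquad R(\beta):=\sup_{P\in\mathcal U_\delta(P_0)}E_P[\ell(\beta^TX;Y)].\tag{1}
$$

Here $B\subseteq\mathbb R^d$ is convex and $P_0$ is a baseline law for the features $X$ and an optional response $Y$. The set $\mathcal U_\delta(P_0)$ consists of the laws obtained by transporting the features at expected cost at most $\delta$.

Blanchet, Murthy and Zhang [5] asked what the adversary in (1) costs computationally. For smooth convex losses, quadratic transport costs and small $\delta$, they showed that stochastic gradient descent solves (1) at the rate of its non-robust counterpart. They also found that the adversary can create strong convexity, and suggested that the structure of the worst case might be informative for nonconvex objectives.

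For nonconvex losses the non-robust problem is intractable. With the zero-one loss it is NP-hard even to do appreciably better than random guessing on almost separable data [12]. We show that a transport adversary of fixed strength removes this obstruction when the transport cost is smooth enough, and we determine exactly which Wasserstein orders have this effect.

**The distributional uncertainty regions.** We consider two families of costs. The first is $c(x,x')=\|x-x'\|^p$ with $\delta=r^p$, which gives the Wasserstein ball of order $p$ and radius $r$. The second consists of costs that are smooth and strongly convex in $x'$. It contains the state-dependent Mahalanobis costs of [5], as well as the Bregman costs proposed there for future study. We scale the data and $B$ to lie in the unit ball, so $r$ is measured relative to the size of the data.

**A closer look at the contributions.** First, we prove an inequality that holds for every bounded loss (Theorem 1). A nearly worst-case transport plan at one decision confines all substantially better nonzero decisions to an explicit region. This region is described by a strongly convex quadratic minus a correction, and the correction is controlled by a constant that does not depend on $d$ or $\ell$.

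Second, we turn this inequality into an algorithm (Theorem 2). Most iterations take a step that generalizes the gradient step of [5]. Occasionally the algorithm instead moves a random distance along a data direction. With restarts, it competes with every feasible decision of norm at least $\varepsilon$. For $2\le p<\infty$ and for the smooth costs, its effort at a fixed radius is polynomial in $1/\varepsilon$. For $p=2$ and empirical $P_0$, a deterministic variant has degree governed by the number of eigenvalues of $E[XX^T]$ that exceed $\delta$ (Theorem 3).

Third, we prove lower bounds for robust linear classification with the zero-one loss (Theorem 4). For this problem the restriction on the norm is immaterial and the line search is explicit. The table summarizes the results for fixed $p$ and $r\in(0,1)$, omitting factors polynomial in the input length. ETH denotes the randomized exponential time hypothesis.

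| Order | Time for additive error $\varepsilon$ | Lower bound |
|---|---|---|
| $1\le p<2$ | $\exp(\tilde O(r^{-2}\varepsilon^{-(2-p)/p}))$ | Neither power can be reduced, under ETH |
| $2\le p<\infty$ | $(1/(r\varepsilon))^{O(1/r^2)}$ | The degree cannot be $o(1/r^2)$, under ETH |
| $p=\infty$ | — | NP-hard for a constant $\varepsilon$ |

The polynomials have high degree when $r$ is small, and the lower bounds show that this is unavoidable in the worst case.

**Earlier work.** Ho-Nguyen and Wright [13] study the zero-one loss for $p=1$. They reduce it to a regularized ramp loss and prove that the stationary point is unique for spherically symmetric distributions. Wasserstein chance constraints have exact mixed-integer formulations [7], and are convex in certain cases with Gaussian or log-concave baselines [17]. For smooth nonconvex losses, Sinha, Namkoong and Duchi [18] find stationary points of a penalized problem.

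For arbitrary data, the best earlier global guarantee that we know comes from Zhang, Lee, Wainwright and Jordan [22]. Their method for Lipschitz losses, applied to the reformulation in Lemma 3 below, takes time $\exp(\tilde O(r^{-2}\varepsilon^{-2}))$. Margin-based algorithms [2, 8, 9] are polynomial in $1/\varepsilon$, but they evaluate their output at a smaller radius than the benchmark. Our guarantees use the same radius on both sides.

Several ideas in the proofs have precedents. Guessing a useful data direction and restarting is used in [8, 9]. Gradient methods with decreasing noise are classical [11]. Searching over a few directions of negative curvature goes back to Vavasis [19], and one-dimensional projections of Wasserstein balls are described in [20]. One reduction uses the clique polytope of Knauer, König and Werner [15]. Another forces a maximizer close to a sign vector, as in hardness proofs for matrix norms [3].

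**Organization of the paper.** Section 2 states the structural results, Section 3 the algorithms and Section 4 the lower bounds. The main proofs are in Section 5. Appendix A contains the proofs of auxiliary results.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\Pi_B$ is the projection onto $B$. For a random variable or vector $\xi$, we write $\|\xi\|_q=(E\|\xi\|^q)^{1/q}$. We write $u_+=\max(u,0)$, and $e_i$ for the coordinate vectors. The notation $\tilde O$ hides logarithmic factors.

## 2. Dual reformulation and structural properties.

### 2.1. Dual reformulation.

**Assumption 1.** The baseline law $P_0$ on $\mathbb R^d\times\mathbb R$ satisfies $\|X\|\le1$ almost surely. The set $B$ is a nonempty closed convex subset of the unit ball. The loss $\ell:\mathbb R\times\mathbb R\to[0,1]$ is upper semicontinuous.

**Assumption 2.** We have $\delta>0$, and one of the following holds.

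a) $c(x,x')=\|x-x'\|^p$ with $1\le p<\infty$, and $\delta=r^p$.

b) The cost $c$ is nonnegative and lower semicontinuous, with $c(x,x)=0$. Each function $c(x,\cdot)$ is $2\rho_{\min}$-strongly convex and has a $2\rho_{\max}$-Lipschitz gradient, where $0<\rho_{\min}\le\rho_{\max}$.

A *plan* is a joint law of $(X,Y,X')$ with $(X,Y)\sim P_0$. Its *cost* is $Ec(X,X')$, and its *value* at $\beta$ is $E\ell(\beta^TX';Y)$. Thus $R(\beta)$ is the supremum of the values of plans of cost at most $\delta$. Strong duality [4, 21] gives

$$
R(\beta)=\inf_{\lambda\ge0}\{\lambda\delta+E_{P_0}f_\lambda(\beta;X,Y)\},\qquad
f_\lambda(\beta;x,y):=\sup_{x'}\{\ell(\beta^Tx';y)-\lambda c(x,x')\}.\tag{2}
$$

The function $f_\lambda$ takes values in $[0,1]$ and is nonincreasing in $\lambda$.

### 2.2. Balls inside the uncertainty region.

Fix $\varepsilon\in(0,1/2]$. The complexity of (1) is governed by two numbers,

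$$
(q,K):=\begin{cases}
\big(p,\ \max(1,r^{-2})\big)&\text{in case a) with }p\ge2,\\[2pt]
\big(2,\ \max(1,r^{-2})\,\varepsilon^{-(2-p)/p}\big)&\text{in case a) with }p<2,\\[2pt]
\big(2,\ (\rho_{\max}/\rho_{\min})^2(1+\sqrt{\rho_{\min}/\delta})^2\big)&\text{in case b).}
\end{cases}\tag{3}
$$

In all cases $q\ge2$ and $K\ge1$. Only in the second case does $K$ depend on $\varepsilon$.

Given a plan $(X,Y,X^*)$ of cost at most $\delta$, define a center $Z$ and a positive weight $\omega$ as follows.

- In case a) with $p\ge2$, let $Z=X$ and $\omega=1/r$.
- In case a) with $p<2$, let $Z=X$ and $\omega=r^{-1}D^{(p-2)/2}$, where $D=(\varepsilon+\|X^*-X\|^p/r^p)^{1/p}$.
- In case b), let $Z=X^*-\nabla_{x'}c(X,X^*)/(2\rho_{\max})$ and $\omega=1/s$, where
$$s^2=E\|X^*-Z\|^2+\frac{\delta-Ec(X,X^*)}{\rho_{\max}}.$$

The next lemma says that the plan lies in a weighted $L^q$ ball of nearly feasible plans.

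**Lemma 1.** Under Assumptions 1 and 2:

a) $\|\omega(X^*-Z)\|_q\le1$;

b) if $\|\omega(X'-Z)\|_q^2\le1+\varepsilon/q$, then $Ec(X,X')\le(1+\varepsilon)\delta$;

c) $\|\omega Z\|_q^2\le K$.

### 2.3. Curvature that does not depend on the loss.

For $\beta\in B$ and a plan as above, define

$$
W=\omega Z,\qquad U=\omega\,\beta^T(X^*-Z),\qquad
\tilde U=\|U\|_q^{2-q}|U|^{q-2}U,\qquad g=\beta+E[\tilde UW].\tag{4}
$$

We set $\tilde U=0$ if $\|U\|_q=0$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Let $\beta\in B$, and take a plan of cost at most $\delta$ with value $v$ at $\beta$. Then $\|g\|\le2\sqrt K$. Moreover, every $\beta'\ne0$ with $R(\beta')<v-\varepsilon$ satisfies

$$
2g^Th+\|h\|^2+\frac{\varepsilon}{q}\|\beta'\|^2\le(q-1)\|h^TW\|_q^2,\qquad h:=\beta'-\beta.\tag{5}
$$

The proof lets the adversary facing $\beta'$ reproduce the scores $\beta^TX^*$ exactly. If $\beta'$ is substantially better, doing so must exceed the budget. Since the scores are unchanged, the shape of the loss plays no role.

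For $p=2$, the same argument shows where nonconvexity can occur. Let $\Sigma=E_{P_0}[XX^T]$.

**Proposition 1.** Suppose that Assumptions 1 and 2a hold with $p=2$. If $h^T\Sigma h\le\delta\|h\|^2$, then $R$ is quasiconvex on every line parallel to $h$.

The results of this section are proved in Section 5.1.

## 3. Algorithmic implications.

### 3.1. Extracting first-order information.

As in [5], we access the loss through the inner maximization in (2). A *line search* takes $(\beta,\lambda,x,y)$ with $\lambda>0$ and returns a point $x'$ attaining $f_\lambda(\beta;x,y)$ to within $\varepsilon$.

This is a search over the scalar $\beta^Tx'$. In case a), the point $x'$ can be taken on the line through $x$ parallel to $\beta$. In case b), the cheapest point with a given score solves a strongly convex problem, which is explicit for Mahalanobis costs. For the zero-one loss, one only compares staying at $x$ with moving to the decision boundary.

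Let $L=\lceil2/\varepsilon\rceil$ and $\lambda_j=j\varepsilon/\delta$ for $1\le j\le L$.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold and that $P_0$ is an empirical distribution of $n$ points. For any $\beta$, a total of $nL$ line searches produces a plan with at most $2n$ atoms, cost at most $\delta$ and value at least $R(\beta)-2\varepsilon$.

The proof is in Appendix A. Such a plan determines $g$ through (4). It also determines a random direction $\Theta$. If its atoms have probabilities $\pi_i$ and vectors $W_i$, let

$$
\Theta=W_i/\|W_i\|\quad\text{with probability }\pi_i(\|W_i\|^2/K)^{q/2},\tag{6}
$$

and let $\Theta=0$ with the remaining probability. Lemma 1c ensures that this is well defined. By construction,

$$\|h^TW\|_q^2=K\|h^T\Theta\|_q^2\qquad\text{for all }h.\tag{7}$$

**Remark 1.** Let $p=2$ and let $\ell$ be smooth. For a worst-case plan $X^*=X+\ell'(\beta^TX^*;Y)\beta/(2\lambda)$ of cost $\delta$, substitution in (4) gives
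$$g=\frac{\|\beta\|^2}{2\lambda\delta}E[\ell'(\beta^TX^*;Y)X^*].$$
Thus $g$ is a positive multiple of the gradient in $\beta$ used in [5].

### 3.2. The iterative scheme.

Set

$$
a=4q^2K,\qquad\eta=\frac{\varepsilon^3}{a},\qquad\alpha=\frac{\varepsilon^3}{4qK},\qquad\theta=\frac{\varepsilon^3}{2},\qquad\tau_t=(1-\alpha/2)^t.
$$

Let $T$ be the first index with $\tau_T\le\eta^4$, and let

$$
M=\lceil3\eta^{-5a}\rceil,\qquad n=\lceil\varepsilon^{-2}\log(80LM(T+1))\rceil.
$$

Perform $M$ independent runs from any $\beta_0\in B$. In each run, for $t=0,\dots,T$:

a) Draw $n$ fresh samples from $P_0$. Let $\widehat R_t$ be the worst-case risk with their empirical distribution as the baseline.

b) Apply Lemma 2 to this distribution at $\beta_t$. Record the value $v_t$ of the plan, and form $g_t$ and $\Theta_t$ from (4) and (6).

c) Draw an independent standard normal variable $G_t$, and set

$$
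\beta_{t+1}=\begin{cases}
\Pi_B(\beta_t-\alpha g_t)&\text{with probability }1-\theta,\\
\Pi_B(\beta_t+\sqrt{\tau_{t+1}}\,G_t\Theta_t)&\text{with probability }\theta.
\end{cases}
$$

Return the iterate $\hat\beta$ with the smallest recorded value over all runs.

### 3.3. Global convergence.

Define
$$R^*=\inf_{\beta\in B}R(\beta),\qquad R^*_\varepsilon=\inf\{R(\beta):\beta\in B,\ \|\beta\|\ge\varepsilon\}.$$
We assume that the second set is nonempty.

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $9/10$,
$$R(\hat\beta)\le R^*_\varepsilon+8\varepsilon.$$
The total number of samples, line searches, projections, evaluations of $c$ and its gradient, and vector operations is
$$(qK/\varepsilon)^{O(q^2K)},$$
with an absolute implied constant. In particular, for a fixed cost and radius it is polynomial in $1/\varepsilon$ under Assumption 2b, and under Assumption 2a with $p\ge2$.

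**Remark 2.** We have $R^*_\varepsilon=R^*$ when all feasible decisions have norm at least $\varepsilon$. This covers the portfolio simplex once $\varepsilon\le d^{-1/2}$. Equality also holds for the zero-one loss on the unit ball, by scale invariance. If $\ell$ is uniformly Lipschitz in its first argument, then $R$ is Lipschitz and $R^*_\varepsilon=R^*+O(\varepsilon)$.

For $p=2$, the degree can be bounded in terms of the spectrum of the data. Let $k_\delta$ be the number of eigenvalues of $\Sigma$ that exceed $\delta$, and let $\Pi_\delta$ be the orthogonal projection onto the corresponding eigenspaces. Since $\operatorname{tr}\Sigma\le1$, we have $k_\delta\le r^{-2}$.

**Theorem 3.** Suppose that Assumptions 1 and 2a hold with $p=2$, and that $P_0$ is empirical. A deterministic method finds $\hat\beta\in B$ with $R(\hat\beta)\le R^*_\varepsilon+4\varepsilon$ in $(K/\varepsilon)^{O(k_\delta+1)}$ iterations. Each iteration applies Lemma 2 once and projects onto a set of the form $\{\beta\in B:\|\Pi_\delta\beta-z\|\le\zeta\}$, or detects that this set is empty.

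Both theorems are proved in Section 5.2.

## 4. Lower bounds for robust classification.

Fix a rational $p\ge1$, or $p=\infty$. The problem $\mathrm{ZO}_p$ takes as input rational points $x_1,\dots,x_n$ in the unit ball, a radius $r\in(0,1)$ and an accuracy $\varepsilon$. Each point is a feature vector multiplied by its label. The baseline is their empirical distribution, $B$ is the unit ball, and $\ell(u)=\mathbf 1\{u\le0\}$. When $p=\infty$, each point may move a distance at most $r$. For $r\ge1$ the risk would be identically one.

An algorithm must return $\beta\in B$ with $R(\beta)\le R^*+\varepsilon$, with probability at least $2/3$. Let $I$ be the input length plus $1/\varepsilon$. The algorithm is *fully polynomial* if it runs in time $\operatorname{poly}(I)$. By ETH we mean that randomized algorithms cannot decide 3-SAT with $N$ clauses in time $2^{o(N)}$; see [14].

**Theorem 4.**

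a) Let $1\le p<2$, and fix a rational $r\in(0,1)$. Then $\mathrm{ZO}_p$ has no fully polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under ETH, for no $\gamma>0$ can it be solved in time
$$\operatorname{poly}(I)\exp\big(O(\varepsilon^{-(1-\gamma)(2-p)/p})\big).$$
If instead $r$ varies and $\varepsilon$ is a sufficiently small constant, ETH excludes time $\operatorname{poly}(I)\exp(O(r^{-2(1-\gamma)}))$.

b) Let $2\le p<\infty$. Under ETH, $\mathrm{ZO}_p$ cannot be solved in time $f(1/r)I^{o(1/r^2)}$ for any nondecreasing computable $f$. For $p=2$, time $f(k_\delta)I^{o(k_\delta)}$ is also excluded.

c) There is an absolute $\varepsilon_0>0$ such that $\mathrm{ZO}_\infty$ with accuracy $\varepsilon_0$ is NP-hard at every fixed rational $r\in(0,1)$.

Intractability for $p=\infty$ is discussed in [9]. We include a short proof of part c) because the next statement needs every fixed radius.

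**Corollary 1.** Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $r\in(0,1)$. Then $\mathrm{ZO}_p$ has a fully polynomial algorithm if and only if $2\le p<\infty$.

The reductions for finite $p$ use the following reformulation, whose case $p=1$ corresponds to [13]. Let $\sigma(u)=\min(1,u_+^p)$.

**Lemma 3.** For the zero-one loss, $p<\infty$ and $B$ the unit ball,

$$
R^*=\min_{\beta\in\mathbb R^d}F(\beta),\qquad F(\beta):=1-E_{P_0}\sigma(\beta^TX)+r^p\|\beta\|^p.\tag{8}
$$

Moving each data point by at most $\xi$ changes $R^*$ by at most $p\xi/r$. Changing $P_0$ by $\xi$ in total variation changes $R^*$ by at most $\xi$.

Lemma 3 is proved in Appendix A. Theorem 4 and Corollary 1 are proved in Section 5.3.

## 5. Proofs of main results.

We use two elementary inequalities, proved in Appendix A. The first is the standard uniform smoothness of $L^q$; see [1].

**Lemma 4.**

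a) For $q\ge2$, real random variables $U,V\in L^q$, and $\tilde U$ as in (4),
$$\|U+V\|_q^2\le\|U\|_q^2+2E[\tilde UV]+(q-1)\|V\|_q^2.$$

b) If $V\ge0$ is bounded and $m\ge1$, then $\log Ee^V\ge\|V\|_m-m$.

### 5.1. Proofs of the structural results.

**Proof of Lemma 1.** In case a) with $p\ge2$, parts a) and c) are immediate. For part b), the cost is at most
$$\delta(1+\varepsilon/p)^{p/2}\le\delta e^{\varepsilon/2}\le(1+\varepsilon)\delta.$$

Next let $p<2$. The weights in this case are the familiar ones from reweighted least squares. Since $D\ge\|X^*-X\|/r$, we have $\omega^2\|X^*-X\|^2\le\|X^*-X\|^p/r^p$, which gives a). Since $D\ge\varepsilon^{1/p}$, we have $\omega^2\le K$, which gives c). For b), Hölder's inequality and $ED^p\le1+\varepsilon$ yield

$$
\frac{E\|X'-X\|^p}{r^p}
=E\big[(\omega\|X'-X\|)^pD^{p(2-p)/2}\big]
\le(1+\varepsilon/2)^{p/2}(1+\varepsilon)^{(2-p)/2}\le1+\varepsilon.
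$$

Finally consider case b). Smoothness of $c(X,\cdot)$, after completing the square, gives

$$
c(X,x')\le c(X,X^*)+\rho_{\max}\big(\|x'-Z\|^2-\|X^*-Z\|^2\big).\tag{9}
$$

Taking $x'=Z$ shows that $\rho_{\max}\|X^*-Z\|^2\le c(X,X^*)$. The function $c(X,\cdot)$ has minimum zero at $X$, so strong convexity gives
$$\|\nabla_{x'}c(X,X^*)\|^2\ge4\rho_{\min}c(X,X^*).$$
Substituting these two bounds in the definition of $s$, we obtain

$$
\delta\rho_{\min}/\rho_{\max}^2\le s^2\le\delta/\rho_{\max}.\tag{10}
$$

Part a) follows from the definition of $s$. If $E\|X'-Z\|^2\le(1+\varepsilon/2)s^2$, then (9) and (10) bound the cost by $\delta+\rho_{\max}s^2\varepsilon/2\le(1+\varepsilon)\delta$. This is b).

The gradient step that sends $X^*$ to $Z$ is nonexpansive and fixes $X$. Hence
$$\|Z-X\|^2\le\|X^*-X\|^2\le c(X,X^*)/\rho_{\min}.$$
It follows that $\|Z\|_2\le1+\sqrt{\delta/\rho_{\min}}$. Dividing by the lower bound on $s$ in (10) proves c). ∎

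**Proof of Theorem 1.** Lemma 1a gives $\|U\|_q\le\|\beta\|\le1$, and $\|\tilde U\|_{q/(q-1)}=\|U\|_q$. By Hölder's inequality and Lemma 1c, $\|g\|\le1+\sqrt K\le2\sqrt K$.

Define a new plan by

$$
X'=Z+\frac{\beta^TX^*-\beta'^TZ}{\|\beta'\|^2}\,\beta'.
$$

Then $\beta'^TX'=\beta^TX^*$, so its value at $\beta'$ is $v$.

Suppose that its cost is at most $(1+\varepsilon)\delta$. Use this plan with probability $1/(1+\varepsilon)$, and otherwise leave $X$ in place. The resulting plan has cost at most $\delta$, so
$$R(\beta')\ge v/(1+\varepsilon)\ge v-\varepsilon.$$
This contradicts the hypothesis. The cost therefore exceeds $(1+\varepsilon)\delta$.

Since $\omega\|X'-Z\|=|U-h^TW|/\|\beta'\|$, Lemmas 1b and 4a now give

$$
(1+\varepsilon/q)\|\beta'\|^2<\|U-h^TW\|_q^2
\le\|\beta\|^2-2h^TE[\tilde UW]+(q-1)\|h^TW\|_q^2.
$$

Substituting $\|\beta'\|^2-\|\beta\|^2=2\beta^Th+\|h\|^2$ proves (5). ∎

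**Proof of Proposition 1.** Fix $\beta$ and $t_1<0<t_2$. Take any plan of cost at most $\delta$, and put $V=\beta^TX^*$. The function

$$
t\mapsto E\big(V-(\beta+th)^TX\big)^2-\delta\|\beta+th\|^2
$$

is concave and is nonpositive at zero. It is therefore nonpositive at $t_1$ or at $t_2$. Let $\beta'$ be the corresponding decision.

If $\beta'\neq0$, the plan $X'=X+(V-\beta'^TX)\beta'/\|\beta'\|^2$ has cost at most $\delta$ and reproduces $V$. If $\beta'=0$, then $V=0$ and the plan $X'=X$ reproduces it. Taking the supremum over plans gives $R(\beta)\le\max_iR(\beta+t_ih)$. ∎

### 5.2. Proofs of the results on global convergence.

Fix $\beta^*\in B$ with $\|\beta^*\|\ge\varepsilon$ and $R(\beta^*)\le R^*_\varepsilon+\varepsilon$.

**Proof of Theorem 2.** Call iteration $t$ a *hit* if $v_t\le\widehat R_t(\beta^*)+\varepsilon$. We first show that a single run contains a hit with probability at least $\eta^{5a}$.

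*Step 1: iterations that are not hits.* Condition on the past and on the batch at iteration $t$, and suppose that $t$ is not a hit. Put $h=\beta^*-\beta_t$ and $N=\|h^T\Theta_t\|_q$, so that $N\le\|h\|\le2$. Apply Theorem 1 to the empirical distribution and use (7). This gives

$$
2g_t^Th+\|h\|^2+\varepsilon^3/q\le qKN^2.\tag{11}
$$

In particular,
$$\varepsilon^3/q\le(4\sqrt K+2qK)\|h\|\le4qK\|h\|,$$
and hence

$$\|h\|\ge\eta.\tag{12}$$

Since $\alpha\|g_t\|^2\le\varepsilon^3/q$ and $\alpha qK=\theta/2$, inequality (11) also gives

$$
\|h+\alpha g_t\|^2\le(1-\alpha)\|h\|^2+\frac\theta2N^2.\tag{13}
$$

Thus the gradient step contracts the distance to $\beta^*$, apart from the term in $N^2$.

*Step 2: the random step compensates for this term.* Write $\tau=\tau_{t+1}$. For a unit vector $u$ and a standard normal variable $G$, Gaussian integration gives

$$
E\exp\Big(-\frac{\|h-\sqrt\tau Gu\|^2}{2\tau}\Big)
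=\frac1{\sqrt2}\exp\Big(-\frac{\|h\|^2}{2\tau}+\frac{(h^Tu)^2}{4\tau}\Big).
$$

For $u=0$, the left side is at least the right side. Average over $u=\Theta_t$ and apply Lemma 4b with $m=q/2$. Since $q/2+\tfrac12\log2\le q$, we obtain

$$
\log E\exp\Big(-\frac{\|h-\sqrt\tau G_t\Theta_t\|^2}{2\tau}\Big)
\ge-\frac{\|h\|^2}{2\tau}+\frac{N^2}{4\tau}-q.\tag{14}
$$

Projection onto $B$ cannot increase the distance to $\beta^*$. Combine (13) and (14) with weights $1-\theta$ and $\theta$, using concavity of the logarithm:

$$
\begin{aligned}
\log E\exp\Big(-\frac{\|\beta^*-\beta_{t+1}\|^2}{2\tau}\Big)
&\ge-\frac{1-(1-\theta)\alpha}{2\tau}\|h\|^2+\frac{\theta-(1-\theta)\theta}{4\tau}N^2-\theta q\\
&\ge-\frac{\|h\|^2}{2\tau_t}-\frac{a\alpha}{2}.
\end{aligned}\tag{15}
$$

The last line uses $\theta\le1/2$, $\tau=(1-\alpha/2)\tau_t$ and $\theta q=a\alpha/2$.

*Step 3: the probability of a hit.* Let $\Phi_t=1$ if a hit occurred before iteration $t$. Otherwise let
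$$\Phi_t=\exp\big(-\|\beta^*-\beta_t\|^2/(2\tau_t)\big).$$
If a hit occurs by iteration $t$, then $\Phi_{t+1}=1\ge\Phi_t$. If not, (15) applies. Therefore
$$E\Phi_{t+1}\ge e^{-a\alpha/2}E\Phi_t\ge(1-\alpha/2)^aE\Phi_t.$$

We have $\Phi_0\ge e^{-2}$, $\tau_T\ge\eta^4/2$, $a\ge16$ and $\eta\le1/(8a)$. Hence

$$
E\Phi_T\ge e^{-2}\tau_T^a\ge e^{-2}2^{-a}\eta^{4a}\ge4\eta^{5a}.\tag{16}
$$

If none of the iterations $0,\dots,T$ is a hit, then (12) gives
$$\Phi_T\le\exp(-1/(2\eta^2))\le\eta^{5a}.$$
The last inequality holds because $a\le1/(8\eta)$ and $\log(1/\eta)\le1/(e\eta)$.

Since $\Phi_T\le1$, (16) shows that a run contains a hit with probability at least $\eta^{5a}$. The probability that all $M$ runs fail is at most $e^{-3}<1/20$.

*Step 4: sampling error.* The infimum in (2) can be restricted to $\lambda\le1/\delta$. Increasing $\lambda$ to a grid point at most $\varepsilon/\delta$ away adds at most $\varepsilon$ to the objective. Thus the minimum over $\lambda_1,\dots,\lambda_L$ lies in $[R(\beta),R(\beta)+\varepsilon]$, and the same is true for $\widehat R_t$.

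For any $\beta$ chosen before the batch is drawn, Hoeffding's inequality therefore gives

$$
P\big(|\widehat R_t(\beta)-R(\beta)|>2\varepsilon\big)\le2Le^{-2n\varepsilon^2}.
$$

Apply this to $\beta_t$ and $\beta^*$ in every iteration of every run. By the choice of $n$, all these errors are at most $2\varepsilon$ with probability at least $19/20$.

Suppose that this event holds and that a hit occurs. Let $\hat v$ be the value recorded for $\hat\beta$, and let $v_{\rm hit}$ be the value at a hit. By Lemma 2,

$$
R(\hat\beta)\le\hat v+4\varepsilon\le v_{\rm hit}+4\varepsilon\le R(\beta^*)+7\varepsilon\le R^*_\varepsilon+8\varepsilon.
$$

Finally, $T=O(\alpha^{-1}\log(1/\eta))$, and the total effort is $O(MTnL)=(qK/\varepsilon)^{O(q^2K)}$. ∎

**Proof of Theorem 3.** Let $\zeta^2=\varepsilon^3/(16K)$. Choose a $\zeta$-net of at most $(3/\zeta)^{k_\delta}$ points for the unit ball in the range of $\Pi_\delta$. For each net point $z$, let
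$$B_z=\{\beta\in B:\|\Pi_\delta\beta-z\|\le\zeta\}.$$
In every nonempty $B_z$, perform $\lfloor1024K\varepsilon^{-6}\rfloor+1$ steps
$$\beta\leftarrow\Pi_{B_z}(\beta-\alpha'g),\qquad \alpha'=\varepsilon^3/(32K),$$
applying Lemma 2 to $P_0$ itself. Return the iterate with the smallest plan value.

Consider a set $B_z$ containing $\beta^*$, and an iterate in it whose plan value exceeds $R(\beta^*)+\varepsilon$. For $h=\beta^*-\beta$, Theorem 1 gives

$$
2g^Th\le h^T(\Sigma/\delta)h-\|h\|^2-\varepsilon^3/2
\le K\|\Pi_\delta h\|^2-\varepsilon^3/2\le-\varepsilon^3/4.
$$

Since $\|g\|^2\le4K$, the step decreases $\|h\|^2$ by at least $\alpha'\varepsilon^3/8=\varepsilon^6/(256K)$. Initially $\|h\|^2\le4$, so some iterate has plan value at most $R(\beta^*)+\varepsilon$. Lemma 2 then gives $R(\hat\beta)\le R(\beta^*)+3\varepsilon$. ∎

### 5.3. Proofs of the lower bounds.

For parts a) and b), we construct distributions with $R^*\le F_0$ on yes-instances and $R^*\ge F_0+\Delta$ on no-instances. The threshold $F_0$ is efficiently computable, and $\Delta$ is at least an inverse polynomial.

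By Lemma 3, each distribution can be replaced by an empirical distribution on polynomially many rational points, changing $R^*$ by at most $\Delta/8$. The radius can be rounded as well, since changing it is equivalent to rescaling the data. The risk of a given decision can be estimated to inverse polynomial accuracy by Lemma 2. An algorithm with accuracy at most $\Delta/8$ therefore distinguishes the two cases.

**Proof of Theorem 4a.** We use a standard consequence of the quasilinear PCP theorem [10] and the linear-size reductions of [16]. There are constants $D_0\ge1$ and $\gamma_0\in(0,1)$ with the following property. A 3-SAT formula with $N$ clauses can be mapped in polynomial time to a number $c_0\in[0,1]$ and a multigraph with $m\le N\operatorname{polylog}N$ vertices, all of degree between $1$ and $D_0$, such that:

- if the formula is satisfiable, some cut contains a fraction at least $c_0$ of the edges;
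- otherwise, every cut contains a fraction at most $c_0-\gamma_0$.

*Step 1: a norm maximization problem.* Let $\mu=(2-p)\gamma_0/(8D_0^2)$. Define a random vector $\xi\in\mathbb R^m$ as follows. With probability $1-\mu$ it is $e_i$ for a uniform vertex $i$. With probability $\mu$ it is $(e_i-e_j)/2$ for a uniform edge $ij$. Put

$$
Q(w)=E|\xi^Tw|^p,\qquad Q_1=1-\mu+\mu c_0,\qquad Q_0=Q_1-\mu\gamma_0/2.
$$

Then $1/2\le Q_0<Q_1\le1$. On a yes-instance, some $w\in\{-1,1\}^m$ has $Q(w)\ge Q_1$. We claim that on a no-instance,

$$Q(w)\le Q_0\qquad\text{whenever }\|w\|^2=m.\tag{17}$$

Let $\bar w\in\{-1,1\}^m$ be a sign vector of $w$, and let $t=\|w-\bar w\|/\sqrt m$. Then $m^{-1}\sum_i|w_i|=1-t^2/2$. The weighted arithmetic-geometric mean inequality gives $|u|^p\le(2-p)|u|+(p-1)u^2$, so

$$\frac1m\sum_i|w_i|^p\le1-(2-p)t^2/2.$$

Consider the seminorm $H(w)=(E_{ij}|(w_i-w_j)/2|^p)^{1/p}$, where $ij$ is a uniform edge. The degree bounds give $H(u)^2\le D_0\|u\|^2/m$ for every $u$. Thus $H(w)$ and $H(\bar w)$ are at most $\sqrt{D_0}$ and differ by at most $\sqrt{D_0}\,t$. It follows that
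$$H(w)^p\le H(\bar w)^p+2D_0t\le c_0-\gamma_0+2D_0t.$$
Combining the two estimates,

$$
Q(w)\le Q_1-\mu\gamma_0+2D_0\mu t-\frac{2-p}{4}t^2
\le Q_1-\mu\gamma_0+\frac{4D_0^2\mu^2}{2-p}=Q_0.
$$

This proves (17).

*Step 2: embedding in robust classification.* Assume $r^2m\ge1$. For fixed $r$, this can be arranged by taking disjoint copies of the graph. Let $\varrho=(1+r)/2$. In $\mathbb R\times\mathbb R^m$, let $X=(r/\varrho,0)$ with probability $\varrho$. Otherwise let $X=(0,\pm\xi)$ with a uniform sign. Then $\|X\|\le1$.

Writing $\beta=(\varrho/r)(b,w)$, formula (8) becomes

$$
F=1-\varrho\,\sigma(b)-\frac{1-\varrho}{2}E\min\{1,(\varrho/r)^p|\xi^Tw|^p\}+\varrho^p(b^2+\|w\|^2)^{p/2}.\tag{18}
$$

Set
$$s=\frac2{2-p},\qquad\kappa=\frac{1-\varrho}{2}(r^2m)^{-p/2}\le\frac14,\qquad\chi(z)=(1-z^s)^{1/s}.$$
For $0\le z<1$, Hölder's inequality gives

$$
\chi(z)|b|^p+z\|w\|^p\le(b^2+\|w\|^2)^{p/2},\tag{19}
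$$

with equality when $b=1$ and $\|w\|^2=z^s/(1-z^s)$.

On a no-instance, (17) bounds the expectation term in (18), including its coefficient, by $\varrho^p\kappa Q_0\|w\|^p$. Hence (19) gives

$$
F\ge1-\varrho\,\sigma(b)+\varrho^p\chi(\kappa Q_0)|b|^p\ge1-\varrho+\varrho^p\chi(\kappa Q_0).
$$

The second inequality uses $\sigma(b)\le\min(1,|b|^p)$ and $\varrho^p\chi(\kappa Q_0)\le\varrho$.

On a yes-instance, take the equality case of (19) with $z=\kappa Q_1$ and $w$ parallel to the sign vector of a large cut. Then $\|w\|\le1$, so
$$(\varrho/r)|\xi^Tw|\le1/(r\sqrt m)\le1.$$
The truncation in (18) is therefore inactive, and
$$R^*\le F_0:=1-\varrho+\varrho^p\chi(\kappa Q_1).$$

The function $u\mapsto u^{1/s}$ has slope at least $1/s$ on $(0,1]$. The gap between the two cases is thus at least

$$
\frac{\kappa^s}{4s}(Q_1^s-Q_0^s)\ge C_p(1-r)^s(r^2m)^{-p/(2-p)}=:\Delta,
$$

where $C_p>0$ depends only on $p$.

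For fixed $r$, an accuracy of order $m^{-p/(2-p)}$ therefore decides the formula. At this accuracy, $\varepsilon^{-(2-p)/p}=O(N\operatorname{polylog}N)$. This proves the first two assertions. For the last, take $r=1/\lfloor\sqrt m\rfloor$ with $m\ge4$. Then $\Delta$ is bounded below by a positive constant and $r^{-2}\le m$. ∎

**Proof of Theorem 4b.** Under ETH, no algorithm decides whether an $N$-vertex graph has a clique of size $k$ in time $f(k)N^{o(k)}$, for any computable $f$ [6]. We may assume $2\le k\le N$.

*Step 1: a polytope.* This step follows [15]. Add isolated vertices to multiply the number of vertices by twelve, and call the new number $N$. Identify the vertices with those of a regular $N$-gon $C$ inscribed in the unit circle. Place the original vertices at angles in $[\pi/6,\pi/3]$, so that both of their coordinates lie in $[1/2,1]$.

Put $\zeta=4/N^2$. Distinct vertices $u,u'$ satisfy $u^Tu'\le1-2\zeta$. Let $\mathcal P$ consist of all $w=(w_1,\dots,w_k)\in C^k$ such that

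$$u^Tw_i+u'^Tw_j\le2-2\zeta$$

for all $i<j$ and all ordered nonadjacent pairs $(u,u')$, including $u=u'$. We can write
$$\mathcal P=\{w:a_j^Tw\le1,\ 1\le j\le J\},$$
with $\|a_j\|\le2$ and $J=O(N^4)$.

A clique gives a point of $\mathcal P$ with $\|w\|^2=k$ and all coordinates in $[1/2,1]$.

Conversely, suppose that $w\in\mathcal P$ and $\|w\|^2>k-\zeta$. Then each $\|w_i\|^2>1-\zeta$. Since $w_i$ is a convex combination of vertices, some vertex $u_i$ satisfies $u_i^Tw_i\ge\|w_i\|^2>1-\zeta$. The constraints force $u_1,\dots,u_k$ to be a clique. On a no-instance, therefore,

$$\max_{w\in\mathcal P}\|w\|^2\le k-\zeta.\tag{20}$$

*Step 2: data that cancel the curvature of the penalty.* Let $\Lambda\in[1,2]$ be a random variable with
$$P(\Lambda>u)=(1-2/p)u^{-2},\qquad1\le u<2.$$
For $t\ge0$, put $\phi(t)=E\sigma(\Lambda t)$. If $1/2\le t\le1$, then

$$
\phi(t)=t^p\Big(1+(p-2)\int_1^{1/t}u^{p-3}\,du\Big)=t^2.
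$$

Also $\phi(t)=(2t)^p/4$ for $t\le1/2$, and $\phi(t)=1$ for $t\ge1$. Thus $\phi(t)\le\min(1,t^2)$ for all $t\ge0$.

Let $d=2k+1$ and write $\beta=(b,w)\in\mathbb R^d$. With probability $1/2$, let $X=\pm\Lambda e_i$, with uniform sign and uniform $i\le d$. With probability $1/2$, let $X=(2,-a_j)$, with uniform $j\le J$. Define

$$
S=k+1,\qquad\vartheta=\frac{\zeta}{18k},\qquad\gamma_1=\frac{\vartheta}{16d(d+J)},
$$

and choose $r$ so that

$$\frac p2\,r^pS^{p/2-1}=\frac1{4d}-\gamma_1.$$

Then $(r^2S)^{p/2}\in[1/(8p),1/(2p)]$, so $r^2S\in[1/16,1]$. The data have norm at most $3$. Dividing both the data and $r$ by $3$ leaves $R^*$ unchanged and gives an admissible instance. We do the calculation before this rescaling.

By (8),

$$
F(\beta)=r^p\|\beta\|^p+\frac12-\frac1{4d}\sum_{i=1}^d\phi(|\beta_i|)+\frac1{2J}\sum_{j=1}^J\big(1-\sigma(2b-a_j^Tw)\big).
$$

If $w$ comes from a clique, then
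$$F(1,w)=F_0:=r^pS^{p/2}+\frac12-\frac{S}{4d}.$$

*Step 3: the gap.* For any $\beta$, put

$$
\nu_1=\sum_i(\beta_i^2-1)_+,\qquad\nu_2=\max_j\big(1-\sigma(2b-a_j^Tw)\big).
$$

Bound the convex function $u\mapsto r^pu^{p/2}$ below by its tangent at $S$, and use $\phi(t)\le\min(1,t^2)$. This gives

$$
F(\beta)-F_0\ge\frac{\nu_1}{4d}+\frac{\nu_2}{2J}-\gamma_1(\|\beta\|^2-S).\tag{21}
$$

Suppose that there is no clique. If $\nu_1+\nu_2>\vartheta$, then $\|\beta\|^2\le d+\nu_1$ and $\gamma_1\le1/(8d)$ show that the right side of (21) is at least
$$\frac{\vartheta}{8(d+J)}-\gamma_1d=\gamma_1d.$$

If $\nu_1+\nu_2\le\vartheta$, then $b^2\le1+\vartheta$. Since $\sigma(u)\le u_+$, we also have $2b-a_j^Tw\ge1-\vartheta$ for every $j$. Hence $w/(1+2\vartheta)\in\mathcal P$, and (20) yields

$$
\|\beta\|^2\le1+\vartheta+(1+2\vartheta)^2(k-\zeta)\le S-\zeta+9k\vartheta=S-\zeta/2.
$$

In both cases, $F(\beta)\ge F_0+\Delta$ with $\Delta=\gamma_1\zeta/2$.

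The instance size and $1/\Delta$ are bounded by polynomials in $N$ whose degrees do not depend on $k$. Moreover, $r^{-2}=\Theta(k)$ and $k_\delta\le d=2k+1$. Either running time in the statement would therefore solve the clique problem in time $f'(k)N^{o(k)}$ for a computable $f'$. ∎

**Proof of Theorem 4c.** Given a directed graph, it is NP-hard to approximate, within some absolute additive constant, the largest fraction of arcs that point forward in a linear order of the vertices. This follows from [16] and the PCP theorem [10].

For each arc $(i,j)$, use the point
$$x_{ij}=\Big(r,\ \frac{1-r}{2}(e_j-e_i)\Big),$$
which lies in the unit ball. A decision $\beta=(b,w)$ classifies every allowed perturbation of this point correctly exactly when

$$rb+\frac{1-r}{2}(w_j-w_i)>r\sqrt{b^2+\|w\|^2}.$$

This implies $w_j>w_i$. Conversely, it holds for all arcs with $w_j>w_i$ once $b$ is large enough, and $\beta$ can then be rescaled into $B$. Thus $1-R^*$ is exactly the largest fraction of forward arcs. ∎

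**Proof of Corollary 1.** Necessity follows from Theorem 4a and 4c. Sufficiency follows from Theorem 2, Remark 2 and the explicit line search, once we check that finite precision is enough.

An error of norm $\xi$ in an iterate in $B$ reduces $\Phi_t$ by at most a factor $\exp(-2\xi/\tau_T)$. With $\xi=\tau_T/(100T)$, the accumulated loss is absorbed by the constant in (16). The random choices can be simulated to this accuracy, except on events of total probability $1/100$. Plans can be kept feasible by mixing in a negligible amount of the plan $X'=X$. For fixed $p$ and $r$, all the required tolerances are inverse polynomial in $I$, so polynomially many bits suffice. ∎

## 6. Conclusions.

The curvature found in [5] comes from the geometry of the uncertainty region, and a form of it survives for arbitrary bounded losses. At a fixed radius, it suffices for global optimization with polynomial effort when the cost is smooth and strongly convex, or is a Euclidean power of order $2\le p<\infty$. For the zero-one loss, no other Wasserstein order has this property unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

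We have not shown that the degree in Theorem 2 has the optimal dependence on $p$ or on $\rho_{\max}/\rho_{\min}$. The proofs also rely on a scalar score and an unrestricted support for the transported data. Vector-valued decision rules and support constraints are not covered.

## Appendix A. Proofs of technical results.

**Proof of Lemma 2.** For each $j$, perform the line search with multiplier $\lambda_j$ at all $n$ points. Let $v_j$ and $C_j$ be the value and cost of the resulting plan. Then $v_j-\lambda_jC_j\ge Ef_{\lambda_j}-\varepsilon$, so (2) gives

$$v_j\ge R(\beta)-\varepsilon-\lambda_j(\delta-C_j).\tag{22}$$

Since $f_\lambda\ge0$, we also have $\lambda_LC_L\le1+\varepsilon\le\lambda_L\delta$. There is therefore a first index $j$ with $C_j\le\delta$.

If $j=1$, then (22) gives $v_1\ge R(\beta)-2\varepsilon$. Otherwise, mix plans $j-1$ and $j$ with weights $1-\mu$ and $\mu$, chosen to make the cost exactly $\delta$. By (22), the value of the mixture is at least

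$$R(\beta)-\varepsilon-\mu(\lambda_j-\lambda_{j-1})(\delta-C_j)\ge R(\beta)-2\varepsilon.\qquad∎$$

**Proof of Lemma 3.** For a unit vector $\beta$, the distance from $x$ to the halfspace $\{x':\beta^Tx'\le0\}$ is $(\beta^Tx)_+$. Therefore $f_\lambda=1-\sigma(\lambda^{1/p}\beta^Tx)$, and (2) gives
$$R(\beta)=\inf_{\lambda\ge0}F(\lambda^{1/p}\beta).$$
The risk is invariant under positive scaling, and $R(0)=F(0)=1$. Hence $R^*=\inf F$.

The function $F$ is continuous and exceeds one when $\|\beta\|>1/r$, so its minimum is attained with $\|\beta\|\le1/r$. The stability assertions follow because $\sigma$ is $p$-Lipschitz and takes values in $[0,1]$. ∎

**Proof of Lemma 4.** a) The claim is immediate if $U$ and $V$ are linearly dependent. Otherwise $U_t=U+tV$ is nonzero in $L^q$ for every $t$, and

$$
\frac{d^2}{dt^2}\|U_t\|_q^2
=2(q-1)\|U_t\|_q^{2-q}E[|U_t|^{q-2}V^2]
-2(q-2)\|U_t\|_q^{2-2q}\big(E[|U_t|^{q-2}U_tV]\big)^2.
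$$

By Hölder's inequality, this is at most $2(q-1)\|V\|_q^2$. The first derivative at zero is $2E[\tilde UV]$, so Taylor's formula proves the claim.

b) Let $b=\log Ee^V\ge0$. For every real $u$, we have $u_+^m\le m^me^u$. Hence
$$E(V-b)_+^m\le m^mEe^{V-b}=m^m.$$
It follows that $\|V\|_m\le b+\|(V-b)_+\|_m\le b+m$. ∎
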